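# On Linear Combination of Local Constant Regression with Nonrandom Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Mun and Kim (2006) claimed that a combination of five shifted local constant estimators has bias of order $h^4$ when the design density has three derivatives. The claim is false, because a term of order $h^2$ survives. We show that it can be repaired and strengthened if the nonnegative kernels are allowed to differ in shape. We treat one covariate at an interior point, with compactly supported kernels and nonrandom weights of either sign. For a regression function with four derivatives, five estimators give bias $O(h^4)$ when the design density has Hölder smoothness $\alpha=3/2$, and six do so when it is Lipschitz. Under a bounded variance condition, the least number of estimators giving this order uniformly is exactly 2, 4, 5 or 6, according as $\alpha\ge3$, $2\le\alpha<3$, $3/2\le\alpha<2$ or $1\le\alpha<3/2$. For $0<\alpha\le1$ and a regression function with $p+1$ derivatives, the least number giving bias $O(h^{p+1})$ is of exact order $\alpha^{-2p}$, where kernels and weights may depend on $h$.

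**Keywords:** Bias; Design density; Kernel; Local constant regression; Lower bound.

## 1. Introduction

A local polynomial smoother of degree $p$ has bias $O(h^{p+1})$ without any differentiability of the design density $f$; see Fan and Gijbels (1996). It inverts a random matrix, however, and its coefficients can be arbitrarily large where the data are sparse (Seifert and Gasser (1996)). The local constant smoother of Nadaraya (1964) is an average and has no such instability, but its bias is of order $h^2$ and involves $f'$. It is natural to ask how much of this bias can be removed by combining a few such averages with weights chosen in advance.

Earlier results require a smooth design. The generalized jackknife of Schucany and Sommers (1977), applied to regression by Härdle (1986), combines several bandwidths. Lin, Li, Wang and Zhu (2013) obtain bias $O(h^4)$ in this way from local constant estimators, assuming four derivatives of $f$. Choi and Hall (1998) reach that order with three shifted local linear estimators and three derivatives of $f$. Mun and Kim (2006) stated the analogous result for five shifted local constant estimators. Other methods let the data change the smoother, as in Hall and Presnell (1999) and Choi, Hall and Rousson (2000). These, like local polynomial fitting, lie outside the class studied here.

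We show that nonrandom weights do not require a differentiable design. For any $p$ and any positive Hölder exponent of $f$, a finite combination of local constant estimators has the leading bias and variance of the local polynomial smoother. Its coefficients are bounded by a constant times the local constant ones in every sample. We also find how many estimators are needed under a bounded variance condition. The answer is exact for $p=3$ and $\alpha\ge1$, and is determined up to constants depending on $p$ for all $p\ge 1$ and $\alpha\le1$.

Section 2 explains why shifts fail and describes the approach. Section 3 gives the estimators and theorems, and Section 4 contains remarks. All proofs are in the Appendix.

## 2. Basic Concepts and Approaches

Let $\hat m_C$ be the local constant estimator of the regression function $m$ with a symmetric kernel $K$, and put $\kappa_2=\int u^2K$. Its leading bias is $\kappa_2(m''/2+m'f'/f)h^2$. Hence, if $\sum w_j=1$, the asymptotic bias of $\sum w_j\hat m_C(x+l_jh)$ is
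$$
hm'(x)\sum w_jl_j+\Big\{\kappa_2\frac{m'(x)f'(x)}{f(x)}+\frac{m''(x)}2\Big(\kappa_2+\sum w_jl_j^2\Big)\Big\}h^2+o(h^2).
$$
No choice of weights or shifts affects the first term in braces. The estimator of Mun and Kim (2006) has this form, and their cancellation conditions omit that term. When $nh^5\to\infty$ it is not absorbed by their remainder, so their Theorem 2 is false.

Our remedy is to move the mean of a kernel by changing its shape on a fixed support. Kernels of different shapes respond differently to a perturbation of the design, and these responses can be made to cancel for all perturbations at once, however rough. Within the smoothing window, $f$ varies by $O(h^\alpha)$ when $\alpha\le1$, and $m$ varies by $O(h)$. If the responses of degree less than $q$ cancel, the design contributes only $O(h^{1+q\alpha})$ to the bias. Conversely, a small bias forces such cancellations, and they can hold only if there are enough kernels.

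## 3. Estimators and Properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is real with density $f$, $m(t)=E(Y|X=t)$ and $\sigma^2(t)=\mathrm{Var}(Y|X=t)$. Throughout, $f(x)>0$, $\sigma^2$ is continuous at $x$, $h\to0$ and $nh\to\infty$. Bias and Var are conditional on the $X_i$. We write $C^\alpha$ and $\|\cdot\|_{C^\alpha}$ for the Hölder space and norm on $[x-1,x+1]$. Thus there are $k=\lceil\alpha\rceil-1$ bounded derivatives, and the last is Hölder with exponent $\alpha-k$. In particular, $\alpha=1$ means Lipschitz.

A *kernel* is a bounded probability density. A *rule of size $N$* assigns to each small $h$ nonrandom kernels $K_1,\dots,K_N$ and real weights $w_1,\dots,w_N$ with sum one. The kernels are supported in a compact interval $I$ that does not depend on $h$. The rule is *fixed* if its kernels and weights do not depend on $h$. With $U_i=(X_i-x)/h$, the estimator is
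$$
\tilde m(x)=\sum_{j=1}^Nw_j\frac{\sum_iK_j(U_i)Y_i}{\sum_iK_j(U_i)}=\sum_iW_iY_i,
$$
taken to be zero if a denominator vanishes. Put
$$
T(g,\psi)=\sum_jw_j\frac{\int K_j\psi(1+g)}{\int K_j(1+g)},\qquad g_h(u)=\frac{f(x+hu)}{f(x)}-1,\qquad \psi_h(u)=m(x+hu)-m(x).
$$
The *asymptotic bias* is $\beta_h=T(g_h,\psi_h)$, the limit of the conditional bias as $n\to\infty$ with $h$ held fixed. The rule is *stable* if
$$
\sup_h\ \sup_{|g|\le1/2}\ \int\Big(\sum_j\frac{w_jK_j(u)}{\int K_j(1+g)}\Big)^2du<\infty .
$$
This says that the asymptotic variance is $O\{(nh)^{-1}\}$ over designs that vary by a factor of at most three within the window. Every fixed rule is stable.

Each estimator in Theorems 1 and 2 has two further properties, for a kernel $K$ and a function $K^*$ specified there. For small $h$ and every sample with $\sum_kK(U_k)>0$,
$$
|W_i|\le C\,K(U_i)\Big/\sum_kK(U_k), \tag{1}
$$
where $C$ does not depend on $n$, $h$ or the data. Also,
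$$
\mathrm{Var}(\tilde m(x))=\frac{\sigma^2(x)}{nhf(x)}\int K^{*2}+o_p\{(nh)^{-1}\}. \tag{2}
$$

We first define fixed rules of sizes five and six. Let
$$
A(u)=\tfrac{19}{36}\,1(|u|\le1)-\tfrac1{36}\,1(2\le|u|\le3).
$$
Then $\int A=1$, $\int u^2A=0$ and $\mu:=\int u^4A=-32/15$. For a small constant $l>0$, put $K_j=AP_j$, where
$$
P_j(u)=1+\frac{c_j^3u+c_j^2u^2}{\nu}+\frac{c_ju^3}{\mu}+\zeta_jQ(u). \tag{3}
$$
Let $W=-\nu/(4l^4)$. In both rules
$$
(c_1,\dots,c_4)=(-2l,-l,l,2l),\qquad (w_1,\dots,w_4)=W\,(-\tfrac16,\tfrac23,\tfrac23,-\tfrac16),
$$
and $c_j=0$ for $j>4$. The remaining quantities are as follows.

* For $\tilde m_5$, take $\nu=-32/7$, $Q(u)=-u^2/2$, $w_5=1-W$, $\zeta_5=\{W/(W-1)\}^{1/2}$ and $\zeta_1=\dots=\zeta_4=1/\zeta_5$.
* For $\tilde m_6$, take $\nu=\mu$, $Q(u)=(u^4-5l^2u^2-\mu)/(2\mu)$, $\zeta_1=\dots=\zeta_4=1$ and
$$
\frac{\zeta_5}{1-\zeta_5}=\sqrt{2W},\quad \frac{\zeta_6}{1-\zeta_6}=\sqrt{W/2},\quad w_5=\frac{\zeta_6}{(\zeta_5-1)(\zeta_5-\zeta_6)},\quad w_6=\frac{\zeta_5}{(\zeta_6-1)(\zeta_6-\zeta_5)}.
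$$

Although $A$ changes sign, each $K_j$ is a probability density with mean $c_j$ when $l$ is small. So the five averages in $\tilde m_5$ are centred at $x$, $x\pm lh$ and $x\pm2lh$, as in Mun and Kim (2006).

**Theorem 1.** (Bias of $\tilde m_5(x)$ and $\tilde m_6(x)$) *Fix a sufficiently small $l>0$, and let $m$ have four continuous derivatives near $x$.*

*(a) If $f\in C^{3/2}$, then $\mathrm{Bias}(\tilde m_5(x))=O(h^4)+O_p\{h(nh)^{-1/2}\}$. If $f\in C^\alpha$ with $\alpha>3/2$, the $O(h^4)$ term is*
$$
\Big\{-\frac4{45}m^{(4)}(x)+\frac{256}{105}\,m'(x)\Big(\frac{f'(x)}{f(x)}\Big)^3\Big\}h^4+o(h^4).
$$

*(b) If $f$ is Lipschitz near $x$, then $\mathrm{Bias}(\tilde m_6(x))=O(h^4)+O_p\{h(nh)^{-1/2}\}$. If $f$ is also differentiable at $x$, the $O(h^4)$ term is $-\frac4{45}m^{(4)}(x)h^4+o(h^4)$.*

*In both cases (1) and (2) hold with $K\propto|A|$ and $K^*=A$.*

Next we allow any order of bias and any Hölder exponent. For a kernel $K$, let $K^*$ be the equivalent kernel of local polynomial fitting of degree $p$. It is the product of $K$ and a polynomial of degree at most $p$, determined by $\int K^*=1$ and $\int u^kK^*=0$ for $1\le k\le p$.

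**Theorem 2.** (Bias of arbitrary order) *Let $p\ge1$, $0<\alpha\le1$ and $q=\lfloor p/\alpha\rfloor+1$, and let $K$ be a compactly supported kernel. There is a stable rule of size at most*
$$
\binom{2p+1}{p}\binom{q+p}{p}^2
$$
*with the following property. If $f\in C^\alpha$ and $m$ has $p+1$ continuous derivatives near $x$, then (1) and (2) hold, and*
$$
\mathrm{Bias}(\tilde m(x))=\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1}\int u^{p+1}K^*+o(h^{p+1})+O_p\{h(nh)^{-1/2}\}.
$$
*There is also a fixed rule with this property, of finite but possibly larger size.*

Let $N_p(\alpha)$ be the least size of a stable rule for which $\beta_h=O(h^{p+1})$ uniformly over $\|m\|_{C^{p+1}}\le1$ and $\|f/f(x)-1\|_{C^\alpha}\le1$.

**Theorem 3.** (Number of estimators)

*(a) For bias of order $h^4$,*
$$
N_3(\alpha)=\begin{cases}2,&\alpha\ge3,\\ 4,&2\le\alpha<3,\\ 5,&3/2\le\alpha<2,\\ 6,&1\le\alpha<3/2.\end{cases}
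$$

*(b) For each $p\ge1$ there are positive constants $c_p,C_p$ such that*
$$
c_p\,\alpha^{-2p}\le N_p(\alpha)\le C_p\,\alpha^{-2p}\qquad(0<\alpha\le1).
$$

In particular, $3/2$ is exactly the least design smoothness at which a stable rule with five local constant estimators attains bias $O(h^4)$ uniformly.

## 4. Concluding Remarks

Five local constant estimators can reach the order of bias sought by Mun and Kim (2006), with half the design smoothness they assumed. A sixth removes the design from the leading term. More estimators give any order under any Hölder continuous design, and (1) protects all these estimators against sparse data.

These results concern combinations with nonrandom weights. They match the convergence rate of local polynomial fitting and do not exceed it. The weights $w_j$ and the constant in (1) may be large, and we make no claim about performance at moderate sample sizes. The upper bound in Theorem 3(b) uses kernels and weights that depend on $h$. We do not know whether fixed rules attain the order $\alpha^{-2p}$, nor the exact values of $N_3(\alpha)$ for $\alpha<1$.

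## Appendix

For a generic kernel $K$, write $\langle\psi\rangle=\int\psi K$, $e_k=\langle u^k\rangle$ and $\mathrm{cov}(\psi,g)=\langle\psi g\rangle-\langle\psi\rangle\langle g\rangle$. For a function $F$ of a kernel, put $\ell_h(F)=\sum_jw_jF(K_j)$. If $\|g\|_\infty<1$, a geometric series gives
$$
T(g,\psi)=\ell_h(\langle\psi\rangle)+\sum_{s\ge1}(-1)^{s-1}\ell_h\{\langle g\rangle^{s-1}\mathrm{cov}(\psi,g)\}. \tag{4}
$$

### A.1. Sampling error

Suppose that $K_j=K\rho_j$, where $K$ is a fixed kernel and $\rho_j>0$ on $\{K>0\}$. For $u$ in this set and a probability measure $\pi$ on it, put
$$
R_h(u,\pi)=\sum_jw_j\rho_j(u)\Big/\int\rho_j\,d\pi .
$$

**Lemma 1.** *Assume that $R_h=R+O(\epsilon_h)$ uniformly, where $\epsilon_h\to0$. Assume that $R$ is bounded, does not depend on $h$, and is a Lipschitz function, uniformly in $u$, of finitely many integrals of fixed bounded functions against $\pi$. Then the rule is stable and satisfies (1). If $f$ is continuous at $x$ and $m$ is Lipschitz near $x$, then (2) holds with $K^*=\lim_{h\to0}\sum w_jK_j$, and*
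$$
\mathrm{Bias}(\tilde m(x))=\beta_h+O(h\epsilon_h)+O_p\{h(nh)^{-1/2}\}.
$$

*Proof.* Boundedness of $R_h$ at $d\pi\propto K(1+g)\,du$ gives stability. Let $\hat\pi$ put mass proportional to $K(U_i)$ on $U_i$. Then $W_i=R_h(U_i,\hat\pi)K(U_i)/\sum_kK(U_k)$, which gives (1).

Let $d\pi_h\propto K(1+g_h)\,du$. By Chebyshev's inequality, $\sum_kK(U_k)=nhf(x)\{1+o_p(1)\}$, and $\int\rho\,d(\hat\pi-\pi_h)=O_p\{(nh)^{-1/2}\}$ for any uniformly bounded sequence of nonrandom functions $\rho$. We have
$$
\mathrm{Bias}=\int R_h(u,\hat\pi)\psi_h\,d\hat\pi,\qquad \beta_h=\int R_h(u,\pi_h)\psi_h\,d\pi_h,
$$
$$
\mathrm{Var}=\int R_h(u,\hat\pi)^2K(u)\sigma^2(x+hu)\,d\hat\pi\Big/\sum_kK(U_k).
$$
Replace $R_h$ by $R$, then $\hat\pi$ by $\pi_h$ inside $R$, and then $d\hat\pi$ by $d\pi_h$. Since $\psi_h=O(h)$ and $K(u)R(u,\pi_h)\to K^*(u)$ uniformly, the remaining assertions follow. ∎

### A.2. Proof of Theorem 1

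Write $\ell$ for summation over $j$ with weights $w_j$, and drop the index $j$. In both rules, the odd moments of $c$ vanish, and
$$
\ell(c^2)=0,\quad \ell(c^4)=\nu,\quad \ell(c^6)=5l^2\nu,\quad \ell(\zeta c^k)=0\ \ (k=1,2,3).
$$
For $\tilde m_5$, substitution gives $\ell(1)=1$, $\ell(\zeta)=0$ and $\ell(\zeta^2)=-1$. For $\tilde m_6$, the numbers $W,w_5,w_6$ are the Lagrange weights for extrapolating from $1,\zeta_5,\zeta_6$ to $0$. Hence $\ell(1)=1$ and $\ell(\zeta)=\ell(\zeta^2)=0$.

Since $Q$ is even and $\int AQ=0$, (3) gives
$$
\int K_j=1,\qquad \int uK_j=c_j,\qquad d_j:=\int u^2K_j=\frac\mu\nu c_j^2+\zeta_j\int u^2AQ .
$$
As $l\to0$, each $P_j$ tends uniformly on $[-3,3]$ to $1-u^2/2$ in the first rule, and to $(1+u^4/\mu)/2$ in the second. Both limits are positive on $|u|\le1$ and negative on $2\le|u|\le3$. So for small $l$ the $K_j$ are kernels, and $K_j/|A|$ is bounded away from zero on the support of $A$. Lemma 1 applies with $\epsilon_h=0$. It remains to evaluate $\beta_h$.

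The moment identities give
$$
\ell(K)=A,\qquad \ell(cK)=uA,\qquad \ell(c^3)=0, \tag{5}
$$
$$
\ell(c^2K)=\ell(dK)=u^2A. \tag{6}
$$
For the last equality, note that $\ell(dP)=(\mu/\nu)u^2+\ell(\zeta^2)Q\int u^2AQ$. This is $(\frac7{15}+\frac8{15})u^2$ in the first rule and $u^2$ in the second.

In the second rule we also have
$$
\ell\{P(u)P(v)\}=1+(5l^2uv+u^3v+u^2v^2+uv^3)/\mu,
$$
$$
\ell\{cP(u)P(v)\}=u+v+\{5l^2(u^2v+uv^2)+u^3v^2+u^2v^3\}/\mu+uQ(v)+vQ(u).
$$
On inserting $Q$, the second expression becomes $(u+v)/2$ times the first. Thus
$$
\ell\{(u+v-2c)K(u)K(v)\}=0. \tag{7}
$$

In (4), take $\psi=u^k$ and $g=\tau u+\bar g$. Call the part of degree $a$ in $\tau$ and degree $b$ in $\bar g$ the term $(k,a,b)$. The following terms vanish.

* By (5), the terms $(k,0,0)$ vanish for $1\le k\le3$. Also $\ell\{\mathrm{cov}(u,\cdot)\}=0$, which removes $(1,0,1)$ and every $(k,1,0)$. The coefficient of $(1,2,0)$ is $\ell(c^3)-\int u^3A=0$.
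* By (6), the term $(2,0,1)$ equals $\int\bar g\,\ell\{(u^2-d)K\}=0$. The term $(1,1,1)$ equals $-\tau\int\bar g\,\ell\{(cu+d-2c^2)K\}=0$.
* By (7), the term $(1,0,2)$ equals $-\frac12\iint\bar g(u)\bar g(v)\,\ell\{(u+v-2c)K(u)K(v)\}\,du\,dv=0$.

If $f\in C^\alpha$ with $1\le\alpha\le2$, then $g_h=\tau u+\bar g$ with $\tau=O(h)$ and $\bar g=O(h^\alpha)$. After a Taylor expansion of $\psi_h$, the term $(k,a,b)$ contributes $O(h^{k+a+b\alpha})$ to $\beta_h$. The list contains every term with $k+a+b\le3$, and it shows that
$$
\beta_h=O(h^4)\quad\text{under (5) if }\alpha=2,\quad\text{under (5)–(6) if }\alpha=\tfrac32,\quad\text{under (5)–(7) if }\alpha=1. \tag{8}
$$
These bounds are uniform over Hölder balls.

Under the additional assumptions of the theorem, take $\tau=hf'(x)/f(x)$. Then $\bar g=o(h^{3/2})$ in (a) and $\bar g=o(h)$ in (b), so only terms with $b=0$ contribute at order $h^4$. The coefficients of $(4,0,0)$, $(3,1,0)$, $(2,2,0)$ and $(1,3,0)$ are, respectively,
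$$
\mu,\qquad 0,\qquad \ell(c^2d)-\ell(ce_3)=0,\qquad \ell(c^2d)-\ell(c^4)=\mu-\nu .
$$
Hence $h^{-4}\beta_h\to\mu m^{(4)}(x)/24+(\mu-\nu)m'(x)\{f'(x)/f(x)\}^3$, as stated. ∎

### A.3. Proof of Theorem 2

We approximate a functional defined by exponential tilting to prescribed moments. This device is familiar from calibration (Deville and Särndal (1992)).

For small $g\in L^\infty(I)$, the analytic implicit function theorem gives a unique small polynomial $\theta(u)=\sum_{i=0}^p\theta_iu^i$ such that
$$
\int Ku^ie^{-\theta}(1+g)=\int Ku^i,\qquad 0\le i\le p. \tag{9}
$$
Indeed, the Jacobian at the origin is the negative of a nonsingular Gram matrix. Put $\Phi(g)=\theta_0$, and let $\Phi_s$ be its Taylor term of degree $s$. Linearizing (9) gives $\Phi_1(g)=\int K^*g$. If $P$ is a polynomial of degree at most $p$, multiplying $1+g$ by $e^{\tau P}$ adds $\tau P$ to $\theta$. Therefore
$$
\Phi'(g)[P(1+g)]=P(0). \tag{10}
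$$

We use the inversion formula of Good (1960). If $H$ and $U$ are analytic near $0$, and $z(\tau)$ is the small solution of the vector equation $z=\tau H(z)$, then as power series in $\tau$,
$$
U(z(\tau))=\sum_a\frac{\tau^{|a|}}{a!}\,\partial_z^a\big\{U\,H^a\det(\mathrm{Id}-\tau H')\big\}\Big|_{z=0},
$$
where $a$ ranges over multi-indices.

Use $z_i=\int Ku^i(1-e^{-\theta})$, $0\le i\le p$, as local coordinates for $\theta$, and put $M_i=\int Ku^ie^{-\theta}g$. With $\tau g$ in place of $g$, (9) reads $z_i=\tau M_i$. Take $H=(M_0,\dots,M_p)$ and $U=\theta_0$. Since $\partial M_i/\partial\theta_k=-M_{i+k}$, the entries of $H'$ are linear in $M_0,\dots,M_{2p}$, with analytic coefficients that do not involve $g$. So $\Phi_q(g)$ is a linear combination, with coefficients not involving $g$, of the quantities
$$
\partial_\theta^\gamma\prod_{i=0}^{2p}M_i^{a_i}\Big|_{\theta=0},\qquad |\gamma|\le q,\quad \sum_ia_i=q,\quad \sum_{i>p}a_i\le p+1. \tag{11}
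$$
Derivatives in $\theta_0$ only multiply the product by $-q$, so they may be omitted.

For small $\eta=(\theta_1,\dots,\theta_p,b_1,\dots,b_{2p})$, define the kernel
$$
K_\eta(u)=Z(\eta)^{-1}K(u)\exp\Big(-\sum_{i=1}^p\theta_iu^i\Big)\Big(1+\sum_{i=1}^{2p}b_iu^i\Big),
$$
where $Z$ is the normalizing constant. Let $\Lambda$ be the set of multi-indices of length $3p$ whose three consecutive blocks of length $p$ have sums at most $q$, $q$ and $p+1$. It is closed under lowering an index, and $|\Lambda|=\binom{q+p}p^2\binom{2p+1}p$.

Each quantity (11) is a multiple of a derivative at $\eta=0$, with index in $\Lambda$, of
$$
\Big(Z\int K_\eta g\Big)^q=\Big(M_0+\sum b_iM_i\Big)^q .
$$
By Leibniz' rule, there is therefore an operator $\mathcal L=\sum_{\gamma\in\Lambda}C_\gamma\,\partial_\eta^\gamma|_{\eta=0}$ such that
$$
\Phi_s(g)=\frac{(-1)^{s-1}}s\,\mathcal L\Big(\int K_\eta g\Big)^s \tag{12}
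$$
for $s=q$ and all $g$. Taking $P=1$ in (10) gives $\Phi_1(1)=1$ and $\Phi_{s+1}'(g)[1]=-s\Phi_s(g)$. Differentiating (12) repeatedly in the direction of the constant function then proves (12) for all $1\le s\le q$, and shows that $\mathcal L1=1$.

Thus $\mathcal L\log\int K_\eta(1+g)$ agrees with $\Phi(g)$ through degree $q$, and their derivatives differ by $O(\|g\|_\infty^q)$. The derivative of the former in the direction $\psi(1+g)$ is
$$
T_0(g,\psi)=\mathcal L\,\frac{\int K_\eta\psi(1+g)}{\int K_\eta(1+g)} .
$$
By (10) and the formula for $\Phi_1$,
$$
T_0(g,u^k)=O(\|g\|_\infty^q)\quad(1\le k\le p),\qquad T_0(g,\psi)=\int K^*\psi+O(\|g\|_\infty\|\psi\|_\infty). \tag{13}
$$

Replace each derivative in $\mathcal L$ by its forward difference quotient with step $\delta=h^{p+1}$. This gives a rule with kernels $K_{\delta\gamma}$, $\gamma\in\Lambda$, whose weights sum to $\mathcal L1=1$.

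Write $K_\eta=K\rho_\eta$. Each $\eta$-derivative of $\rho_\eta(u)/\int\rho_\eta\,d\pi$ is bounded near $\eta=0$, uniformly in $u$ and $\pi$. At $\eta=0$ it is a polynomial in $u$ and finitely many moments of $\pi$. A difference quotient is an average of the corresponding derivative over points within $O(\delta)$ of the origin. Hence Lemma 1 applies with $\epsilon_h=\delta$, and $\beta_h=T_0(g_h,\psi_h)+O(h\delta)$.

Now expand $\psi_h$ and use (13). Since $g_h=O(h^\alpha)$ and $q\alpha>p$, the Taylor terms of degrees $1,\dots,p$ contribute $O(h^{1+q\alpha})=o(h^{p+1})$. The remainder gives the stated leading term. The same calculation gives $\beta_h=O(h^{p+1})$ uniformly over Hölder balls.

Finally, (11) shows that $\Phi_q$ is a form of degree $q$ in finitely many moments $\int Ku^ig$, $i=0,1,\dots$. The $q$th powers of the linear forms in any nonempty open set span all forms of degree $q$. So $\Phi_q$ is a finite linear combination of the powers $(\int KP_jg)^q$, with polynomials $P_j>0$ on $I$ and $\int KP_j=1$. Using the resulting finite sum in place of $\mathcal L$ in (12) gives the fixed rule. ∎

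### A.4. The limit of a stable rule

Let $\mathcal P=\mathbb R[e_1,e_2,\dots]$, and let $\mathcal P_s$ consist of its elements of total degree at most $s$. From now on, test functions $\psi$ are polynomials, so $\langle\psi\rangle\in\mathcal P_1$. The powers $\langle\psi\rangle^s$ span $\mathcal P_s$. Define derivations $D_k$ of $\mathcal P$ by
$$
D_k\langle\psi\rangle=\langle u^k\psi\rangle-e_k\langle\psi\rangle .
$$
They raise degree by at most one. They commute, because $D_jD_k\langle\psi\rangle$ is the joint third cumulant of $u^j,u^k,\psi$. Put $\Delta=e_2-e_1^2$.

**Lemma 2.** *Suppose that a stable rule of size $N$ has $\beta_h=O(h^{p+1})$ uniformly, as in the definition of $N_p(\alpha)$. Then there are linear maps $\Gamma:\mathcal P\to L^2(I)$ and $\ell:\mathcal P\to\mathbb R$, with $\ell(1)=1$ and $\int\psi\,\Gamma(F)=\ell(\langle\psi\rangle F)$, such that:*

*(i) the ideal $J=\{F:\ell(FG)=0\text{ for all }G\in\mathcal P\}$ has codimension at most $N$, and $\Gamma(J)=0$;*

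*(ii) $\Delta$ is invertible in $\mathcal P/J$;*

*(iii) for $1\le k\le p$, we have $\ell(e_k)=0$, and $\ell\{D_k(e_1^aF)\}=0$ whenever $F\in\mathcal P_b$ and $k+a+b\alpha<p+1$.*

*Proof.* Put $\Gamma_h(F)=\sum w_jF(K_j)K_j$. For $|g|\le1$, let $a_j=\int K_jg\in[-1,1]$ and
$$
G(\tau)=\sum_j\frac{w_jK_j}{1+\tau a_j}=\sum_{s\ge0}(-\tau)^s\,\Gamma_h(\langle g\rangle^s).
$$
The function $G(\tau)\prod_j(1+\tau a_j)$ is an $L^2$-valued polynomial of degree less than $N$. By stability it is uniformly bounded on $[-\frac12,\frac12]$, so its coefficients are uniformly bounded. Dividing by the product gives
$$
\|\Gamma_h(\langle g\rangle^s)\|_2\le C(s+1)^N. \tag{14}
$$
By a diagonal argument, there is a sequence $h\to0$ along which every $\Gamma_h(F)$ converges weakly in $L^2$, and every $K_j$ converges weakly to a probability measure $\pi_j$. Let $\Gamma(F)$ be the limit, and put $\ell(F)=\int\Gamma(F)=\lim\ell_h(F)$.

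(i) The bilinear forms $\ell_h(FG)$ have rank at most $N$, and so does their limit. If $F\in J$, then $\Gamma(F)$ is orthogonal to all polynomials and is zero.

(ii) Let $\mathfrak m_j$ be the maximal ideal of elements vanishing at $\pi_j$. If $F_j\in\mathfrak m_j$, then $\prod_j\{F_j-F_j(K_j)\}$ vanishes at every $K_j$. Passing to the limit gives $\prod_jF_j\in J$. So every maximal ideal containing $J$ is one of the $\mathfrak m_j$.

If $\Delta$ is not invertible, some $\mathfrak m_j$ contains both $J$ and $\Delta$. Then $\pi_j$ is a point mass, say at $t$. Since $\mathcal P/J$ is finite dimensional, there is $F\notin J$ with $\mathfrak m_jF\subset J$. As $\mathcal P=\mathbb R+\mathfrak m_j$, we have $\ell(F)\ne0$. But then $\int\psi\,\Gamma(F)=\psi(t)\ell(F)$ for all $\psi$, which is impossible for a function in $L^2$.

(iii) Fix a polynomial $g$, and extend its restriction to $I$ to a smooth function of compact support. On $[x-1,x+1]$, take
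$$
m(t)=c(t-x)^k,\qquad f(t)\propto1+\tau_1\frac{t-x}h+\tau_2\,g\Big(\frac{t-x}h\Big).
$$
For a small constant $c>0$, these belong to the Hölder balls whenever $|\tau_1|\le ch$ and $|\tau_2|\le ch^\alpha$. Hence $T(\tau_1u+\tau_2g,u^k)=O(h^{p+1-k})$ on this rectangle.

By (14), truncating (4) at a sufficiently large fixed degree preserves this bound. After rescaling the rectangle to a square, we find that the coefficient of $\tau_1^a\tau_2^b$ is $O(h^{p+1-k-a-b\alpha})$. This coefficient is $\ell_h(e_k)$ if $a=b=0$. Otherwise it is a nonzero constant times $\ell_h\{D_k(e_1^a\langle g\rangle^b)\}$. Let $h\to0$. ∎

Write $V=\Gamma(\mathcal P)$, a space of dimension at most $N$. If $\psi$ is orthogonal to $V$, then $\langle\psi\rangle\in J$.

### A.5. Proof of Theorem 3(a)

*Upper bounds.* Sizes five and six follow from (8).

For $\alpha\ge3$, Taylor expansion shows that a symmetric kernel has asymptotic bias $\kappa_2(m''/2+m'f'/f)h^2+O(h^4)$. So the usual jackknife, with bandwidths $h,2h$ and weights $\frac43,-\frac13$, suffices.

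For size four, put $l'=(l^2+l^4)^{1/2}$. Give each of $c=\pm l$ the weight $(1+l^{-2})/2$, and each of $c=\pm l'$ the weight $-l^{-2}/2$. The weighted second and fourth moments of $c$ are $0$ and $-l^2l'^2$. Take $K_j=AP_j$ with
$$
P_j(u)=1-\frac{c_j(c_j^2-l^2)}{l^2l'^2}\,u-\frac{c_j^2}{2l^2}\,u^2+\frac{c_j}\mu u^3 .
$$
As $l\to0$, $P_j\to1-u^2/2$. So for small $l$ the $K_j$ are kernels with means $c_j$. They satisfy (5), and (8) applies.

*Lower bounds.* Apply Lemma 2 with $p=3$. The function $A_0=\Gamma(1)$ has integral one and vanishing moments of orders 1, 2 and 3. If $\ell\{D_k(F\langle\psi\rangle)\}=0$ for all $\psi$, then Leibniz' rule gives
$$
u^k\,\Gamma(F)=\Gamma(e_kF-D_kF). \tag{15}
$$

If $N=1$, then $\mathcal P/J=\mathbb R$ and $e_1,e_2\in J$, contradicting (ii). So $N\ge2$.

Let $\alpha<3$. By (iii) and (15), $\Gamma(e_1)=uA_0$. Hence $1$ and $e_1$ are independent modulo $J$, and $\ell(e_1^2)=\ell(e_1e_2)=0$. Also $2\ell(e_1\Delta)=\ell(D_1e_1^2)=0$, so $\ell(e_1^3)=0$. Thus $e_1$, $e_1^2$ and $\Delta$ are all orthogonal to $1$ and $e_1$ for the nondegenerate form $\ell(FG)$ on $\mathcal P/J$.

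If $N\le3$, this orthogonal complement has dimension at most one, so $\Delta$ and $e_1^2$ are multiples of $e_1$. The first fact makes $e_1$ invertible, and the second then makes it a scalar. This is a contradiction, so $N\ge4$.

Let $\alpha<2$. Now (15) holds for $(k,F)=(2,1)$ and $(1,e_1)$. It gives
$$
\Gamma(e_2)=u^2A_0=\Gamma(e_2-2\Delta).
$$
Thus $\Gamma(\Delta)=0$ although $\Delta\notin J$, and $\dim V\le N-1$.

The space $V_1=\Gamma(\mathcal P_1)$ contains the independent functions $A_0,uA_0,u^2A_0$, each with first moment zero. It also contains $\Gamma(\langle\psi\rangle)$, whose first moment $\int\psi uA_0$ is nonzero for some $\psi$. So $\dim V_1\ge4$ and $N\ge5$.

Let $\alpha<3/2$. Then (15) holds for $k=1$ and all $F\in\mathcal P_1$, so $uV_1\subset V$. No nonzero finite dimensional subspace of $L^2(I)$ is invariant under multiplication by $u$. Hence $\dim V\ge5$ and $N\ge6$. ∎

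### A.6. Proof of Theorem 3(b)

The upper bound was proved in A.3. For the lower bound we estimate the rank of the form $\ell(FG)$. This is the classical catalecticant method for sums of powers; see Landsberg and Teitler (2010).

Put $r=\lceil1/\alpha\rceil-1$. By Lemma 2(iii),
$$
\ell(D_kF)=0\qquad(F\in\mathcal P_r,\ 1\le k\le p). \tag{16}
$$
Let $s=\lfloor r/(p+3)\rfloor-1$ and $b=(p+1)(s+1)$, so that $b+2s\le r$. We show that, if $s\ge p$,
$$
N\ge\binom sp\binom{s+p}p . \tag{17}
$$
This proves the lower bound for small $\alpha$. The remaining values of $\alpha$ are covered by decreasing $c_p$.

*Step 1. A space of dimension at most $N$.* Define the symmetric tensor $\Gamma_s(F)\in V^{\otimes s}$, viewed as a function of $u_1,\dots,u_s$, by
$$
\int\Gamma_s(F)\prod_i\psi_i(u_i)\,du=\ell\Big(F\prod_i\langle\psi_i\rangle\Big).
$$
It is well defined, because the right side vanishes when some $\psi_i$ is orthogonal to $V$. Since $\Gamma_s(J)=0$, the range of $\Gamma_s$ has dimension at most $N$.

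Let $S_k=\sum_{i=1}^su_i^k$. Applying (16) to $F\prod_i\langle\psi_i\rangle$ gives
$$
S_k\Gamma_s(F)=\Gamma_s(se_kF-D_kF)\qquad(\deg F+s\le r,\ 1\le k\le p).
$$
Consequently $Q(S_1,\dots,S_p)\,\Theta$ lies in the range of $\Gamma_s$ for every $\Theta\in\Gamma_s(\mathcal P_b)$ and every polynomial $Q$ of degree at most $s$.

*Step 2. Tensors with prescribed zeros.* Functions in $L^2$ have no point values, so we introduce algebraic ones. The $\mathbb R[u]$-module $\mathcal M=\mathbb R[u]V$ is finitely generated and torsion free, so it has a basis $E_1,\dots,E_\rho$. For $z=(t,\xi)\in\mathbb R\times\mathbb R^\rho$, define
$$
\varepsilon_z\Big(\sum P_iE_i\Big)=\sum\xi_iP_i(t),\qquad \dot\varepsilon_z\Big(\sum P_iE_i\Big)=\sum\xi_iP_i'(t).
$$

**Claim.** *If $z_1,\dots,z_p$ have distinct first coordinates $t_1,\dots,t_p$, then some nonzero $\Theta\in\Gamma_s(\mathcal P_b)$ is annihilated by each $\varepsilon_{z_i}$, applied in any one variable.*

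The proof is an algebraic form of the cup-length argument from topology. On the finite dimensional space $V+uV+\dots+u^pV$, represent $\varepsilon_{z_i}$ and $\dot\varepsilon_{z_i}$ by integration against polynomials $\psi_i$ and $\dot\psi_i$. Put $y_i=\langle\psi_i\rangle$, $\dot y_i=\langle\dot\psi_i\rangle$ and $\Omega_{ik}=kt_i^{k-1}$ for $1\le i,k\le p$. Then $\det\Omega\ne0$, and modulo $J$,
$$
D_ky_i\equiv(t_i^k-e_k)y_i,\qquad D_k\dot y_i\equiv(t_i^k-e_k)\dot y_i+\Omega_{ik}y_i. \tag{18}
$$

It suffices to find $F\in\mathcal P_b$ with $\ell(F)\ne0$ and $\ell(Fy_iH)=0$ for all $i$ and all $H\in\mathcal P_{s-1}$, since we can then take $\Theta=\Gamma_s(F)$. Suppose there is no such $F$. By linear duality in the finite dimensional space $\mathcal P_b/(J\cap\mathcal P_b)$, there are $H_i\in\mathcal P_{s-1}$ such that, with $\chi_i=y_iH_i$ and $\chi=\sum\chi_i$,
$$
\ell(\chi F)=\ell(F)\qquad(F\in\mathcal P_b). \tag{19}
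$$

With a formal variable $\lambda$, put
$$
F_i=\sum_{j\ge1}\frac{\lambda^j}{j!}\,\dot y_i\,y_i^{j-1}H_i^j,\qquad \Xi_{ik}=\dot y_i\{(t_i^k-e_k)H_i+D_kH_i\}\in\mathcal P_{s+1}.
$$
By (18), $D_k(\dot y_iy_i^{j-1}H_i^j)\equiv\Omega_{ik}\chi_i^j+j\chi_i^{j-1}\Xi_{ik}$. Therefore $\Omega_{ik}+D_kF_i\equiv e^{\lambda\chi_i}(\Omega_{ik}+\lambda\Xi_{ik})$, and
$$
\det(\Omega_{ik}+D_kF_i)\equiv e^{\lambda\chi}\det(\Omega+\lambda\Xi)\pmod J. \tag{20}
$$

Apply $\ell$ to both sides, modulo $\lambda^{p+2}$. By linearity in the rows, the left side is $\det\Omega$ plus determinants whose rows are constant or of the form $(D_kF_i)_k$, with at least one row of the latter kind. Expand such a determinant along that row, with cofactors $C_k$. Since the $D_k$ commute, $\sum_kD_kC_k=0$, so the determinant equals $\sum_kD_k(F_iC_k)$. For $j\le p+1$, the coefficient of $\lambda^j$ in $F_iC_k$ has degree at most $j(s+1)\le r$. By (16), the left side of (20) therefore gives $\det\Omega$.

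On the right side, each term multiplying $\lambda^j$ has degree at most $j(s+1)\le b$. So (19) removes the factors $\chi$ one at a time. We obtain
$$
e^{-\lambda}\det\Omega=\ell\{\det(\Omega+\lambda\Xi)\}\pmod{\lambda^{p+2}}.
$$
The right side has degree at most $p$ in $\lambda$, whereas the coefficient of $\lambda^{p+1}$ on the left is nonzero. This contradiction proves the claim.

*Step 3. Counting.* Using the basis $E_i$, write each element of $\mathcal M^{\otimes s}$ as an array of polynomials in $u_1,\dots,u_s$. Let $\mathbb F$ be the countable field generated by the coefficients of a basis of $\Gamma_s(\mathcal P_b)$. Choose $z_1,\dots,z_s$ whose real coordinates are algebraically independent over $\mathbb F$.

For each $p$-element set $B\subset\{1,\dots,s\}$, the claim gives a nonzero $\Theta_B\in\Gamma_s(\mathcal P_b)$ annihilated by $\varepsilon_{z_i}$ for $i\in B$. These conditions form a linear system over the field $\mathbb F(z_i:i\in B)$. So we may take the coefficients of $\Theta_B$ in that field.

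Let $\Pi_B:\mathcal M^{\otimes s}\to\mathcal M^{\otimes p}$ apply the functionals $\varepsilon_{z_j}$, $j\notin B$, to the last $s-p$ variables. If $B'\ne B$, then $\Pi_B\Theta_{B'}=0$, because $B'$ contains an index outside $B$. The coefficients of $\Pi_B\Theta_B$ are values of polynomials over $\mathbb F(z_i:i\in B)$, not all zero, at the $z_j$ with $j\notin B$. By algebraic independence, $\Pi_B\Theta_B\ne0$.

Suppose that $\sum_BQ_B(S_1,\dots,S_p)\Theta_B=0$ for some polynomials $Q_B$. Applying $\Pi_B$ gives
$$
Q_B\Big(\Big(\sum_{i=1}^pu_i^k+\sum_{j\notin B}t_j^k\Big)_{k=1}^p\Big)\,\Pi_B\Theta_B=0 .
$$
The module $\mathcal M^{\otimes p}$ is free over $\mathbb R[u_1,\dots,u_p]$, and the first $p$ power sums in $p$ variables are algebraically independent. Hence $Q_B=0$ for every $B$.

So the products of the $\binom sp$ tensors $\Theta_B$ with the $\binom{s+p}p$ monomials of degree at most $s$ in $S_1,\dots,S_p$ are linearly independent. By Step 1, they lie in a space of dimension at most $N$. This proves (17). ∎
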